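# The residual variance of harmonic control variates and the thermal resistance of atom chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat flux through a weakly anharmonic chain between two Langevin baths can be estimated with a control variate built on the harmonic chain. The remaining variance is of second order in the anharmonicity $\eta$, and we determine how it depends on the number $N$ of atoms. For any two bath temperatures, the prefactor of $\eta^2$ is bounded in $N$ if the perturbation of the potential has degree at most three. Otherwise it grows linearly, with a slope given by Fermi's golden rule. At equilibrium, the residual variance measures the thermal resistance of the bulk. We deduce that the resistance of the quartic Fermi–Pasta–Ulam chain at temperature $T$ is an explicit contact term plus $(\rho+o(1))\eta^2T^2N$ when $N\to\infty$ with $N\le\eta^{-1/7}$, and we compute $\rho\approx3.334$ in closed form. No noise is added in the bulk and no kinetic closure is assumed.

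## 1 Introduction

Heat conduction in a chain of $N$ atoms is commonly simulated by attaching Langevin thermostats to its ends and averaging an energy flux along a trajectory. The cost is set by the asymptotic variance of the flux. Roussel and Stoltz [19] proposed to lower it by adding a term $\mathcal L\Phi_0$, where $\mathcal L$ is the generator of the dynamics and $\Phi_0$ solves the Poisson equation of the harmonic chain. For an interaction potential
$$v(r)=\frac{r^2}{2}+\eta\,w(r),$$
their perturbative analysis predicts a variance of order $\eta^2$ at fixed $N$. Their simulations confirm this, and also show that the method can be counterproductive for long, strongly anharmonic chains. Since conductivity computations concern large $N$, we ask how the prefactor of $\eta^2$ depends on $N$, and what it measures.

We show that the prefactor is asymptotically $N$ times a phonon collision integral, which vanishes exactly when $\deg w\le3$. At equilibrium, the residual variance also determines the conductance $G_N$ of the chain. For $w(r)=r^4/4$ this gives
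$$\frac1{G_N}=\frac2\gamma+\frac{2\gamma}{\mathbb E[v'']}+(\rho+o(1))\,\eta^2T^2N,\qquad N\to\infty,\quad N\le\eta^{-1/7},\tag{1}$$
where $\gamma$ is the friction coefficient and
$$\rho=\frac{42\pi}{\Gamma(3/8)^2\,\Gamma(9/8)^2}-\frac{18\pi}{\Gamma(5/8)^2\,\Gamma(7/8)^2}\approx3.334.\tag{2}$$
Each additional atom thus adds the same resistance, whatever the friction.

The conductance of the harmonic chain does not decay with its length [18, 15]. Lefevere and Schenkel [9] computed the first-order correction to the flux for a quartic on-site potential and found it bounded in $N$. They remarked that derivatives of the flux at zero anharmonicity might be expected to become singular for long chains. Formula (1) shows that, for anharmonic interactions, this happens at second order.

A resistance proportional to $\eta^2N$ is what Peierls' kinetic theory suggests for chains shorter than the mean free path [21, 10]. The collision operator of the quartic chain is studied in [17, 12]; see also the review [5]. Its derivation from the microscopic dynamics in [20] concerns the isolated chain over a finite time window. For chains between baths, the size-dependent estimates of [13, 11] concern relaxation and functional inequalities, and require a bounded perturbation of the Hessian. To our knowledge, (1) is the first proof that the collision integral governs a stationary transport coefficient of an anharmonic chain with Hamiltonian bulk. The lengths covered are far below the expected mean free path $\eta^{-2}$, so we make no claim about Fourier's law.

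Section 2 introduces the model and states the results. Section 3 applies them to two Fermi–Pasta–Ulam (FPU) potentials. The longer proofs are in the appendices.

## 2 Setting and main results

We recall the dynamics in Section 2.1 and the control variate in Section 2.2. The prefactor of the variance is given in Section 2.3 and related to the resistance in Section 2.4.

### 2.1 Full dynamics

The atoms have unit mass, momenta $p_1,\dots,p_N$ and bond lengths $r_1,\dots,r_{N-1}$. They evolve as
$$\begin{aligned}
dr_n&=(p_{n+1}-p_n)\,dt,\\
dp_1&=\big(v'(r_1)-\gamma p_1\big)dt+\sqrt{2\gamma T_L}\,dW^L_t,\\
dp_n&=\big(v'(r_n)-v'(r_{n-1})\big)dt\qquad(1<n<N),\\
dp_N&=\big(-v'(r_{N-1})-\gamma p_N\big)dt+\sqrt{2\gamma T_R}\,dW^R_t .
\end{aligned}$$
Throughout, $w$ is a polynomial, $\gamma,T_L,T_R>0$ and $T=(T_L+T_R)/2$. The generator is $\mathcal L_\eta=\mathcal L_0+\eta\widetilde{\mathcal L}$, with $\widetilde{\mathcal L}=\sum_{n=1}^{N-1}w'(r_n)(\partial_{p_n}-\partial_{p_{n+1}})$.

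When $v$ is confining, there is a unique invariant probability measure $\pi_\eta$, and the asymptotic variance
$$\sigma_\eta^2(f)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^tf(X_s)\,ds$$
of the stationary process exists for observables of polynomial growth; see [3] and [19, Section 4.1.2]. We write $\mathbb E_\eta$ for the mean under $\pi_\eta$ and $\|\cdot\|_\eta$ for the norm of $L^2(\pi_\eta)$. The map $\sigma_\eta$ is a seminorm which vanishes on constants. For smooth $g$ whose derivatives grow polynomially, Itô's formula gives
$$\sigma_\eta^2(\mathcal L_\eta g)=2\gamma\big(T_L\|\partial_{p_1}g\|_\eta^2+T_R\|\partial_{p_N}g\|_\eta^2\big).\tag{3}$$

At equilibrium ($T_L=T_R$), we define the conductance by the Green–Kubo formula
$$G_N=\frac{\sigma_\eta^2(j)}{2T^2},\qquad j=-\tfrac12\big(p_1v'(r_1)+p_Nv'(r_{N-1})\big).$$
This is the standard expression for the linear response of the flux to $T_L-T_R$ [8]. The usual bulk fluxes give the same value by (3), since they differ from $j$ by terms $\mathcal L_\eta g$ with $g$ independent of $p_1$ and $p_N$.

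### 2.2 Simplified dynamics and control variate

Let $G_0=\gamma/(2(1+\gamma^2))$. The boundary flux and the function $\Phi_0$ of [19, Section 4.2] are
$$R=\frac\gamma2\big(T_L-T_R+p_N^2-p_1^2\big),\qquad\Phi_0=G_0\Big[\frac\gamma2(p_N^2-p_1^2)-\sum_{n=1}^{N-1}r_n(p_n+p_{n+1})\Big].$$
They satisfy $R+\mathcal L_0\Phi_0=G_0(T_L-T_R)$. With the conventions $r_0=\gamma p_1$ and $r_N=-\gamma p_N$, the modified flux is therefore
$$\phi_\eta=R+\mathcal L_\eta\Phi_0=G_0(T_L-T_R)+\eta G_0F,\qquad F=\sum_{n=1}^{N-1}(r_{n+1}-r_{n-1})\,w'(r_n).\tag{4}$$
The prefactor of $\eta^2$ in the expansion of [19, Section 2.3] is $G_0^2\sigma_0^2(F)$. It involves only the harmonic dynamics.

### 2.3 Prefactor of the variance

Set $w_d=\mathbb E[w^{(d)}(\sqrt T\xi)]$, with $\xi$ a standard Gaussian variable, and $\Theta(\vartheta)=T-2G_0(T_L-T_R)\cos\vartheta>0$. For $d\ge4$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, define
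$$\lambda_d=(2\pi)^{2-d}\int_{\mathbb T^d}\Big(\sum_i\sin2\vartheta_i\Big)^2\,\delta\Big(\sum_i\sin\vartheta_i\Big)\sum_{k\in\mathbb Z}\delta\Big(\sum_i\vartheta_i-k\pi\Big)\prod_i\Theta(\vartheta_i)\,d\vartheta_i.\tag{5}$$
The product of Dirac masses denotes the coarea measure on the set where the two constraints hold and have independent gradients.

**Theorem 1.** *Fix $\gamma,T_L,T_R>0$ and a polynomial $w$. Then $0<\lambda_d<\infty$ for all $d\ge4$, and*
$$\lim_{N\to\infty}\frac{\sigma_0^2(F)}N=\Lambda(w):=\sum_{d\ge4}\frac{w_d^2}{d!}\,\lambda_d.$$
*Moreover, $\sigma_0^2(F)$ is bounded in $N$ if and only if $\deg w\le3$.*

The proof is in Appendix A. In (5), $2\vartheta_i$ is the wave number of a phonon, $2\sin\vartheta_i$ its signed frequency and $\Theta(\vartheta_i)$ its temperature. The squared factor measures the change of energy current in a collision.

The time needed to forget the initial condition is of order $N^3$, so the variance depends on arbitrarily many reflections at the baths. The work in the proof is to show that interferences between reflected waves, and the slow modes at the edge of the band, contribute only $o(N)$.

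### 2.4 Residual variance and thermal resistance

In this section $T_L=T_R=T$, so that $\pi_\eta$ is the product Gibbs measure.

**Assumption 1.** *We have $0<\eta\le1$. The polynomial $w$ has degree at most $D$, where $D\ge4$, and coefficients bounded by $C_0$. There is $c_0\in(0,1]$ such that $rv'(r)\ge c_0r^2$ for all $r\in\mathbb R$.*

The constants below depend only on $\gamma,T,D,C_0,c_0$, so $w$ may vary with $\eta$. Define
$$\bar k=\mathbb E_\eta[v''(r_1)]=1+O(\eta),\qquad\frac1{G_*}=\frac2\gamma+\frac{2\gamma}{\bar k}.$$
Thus $G_*$ is the conductance of the harmonic chain with stiffness $\bar k$.

**Proposition 1.** *Under Assumption 1, for every $N\ge2$, we have $G_N\le G_*$ and*
$$\Big|\sigma_\eta(\phi_\eta)-T\sqrt{2(G_*-G_N)}\Big|\le C\eta.$$

*Proof.* By scaling we take $T=1$. The stationary process has the same law after reversing time and momenta. Time integrals of even and odd functions of $p$ are therefore uncorrelated.

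Let $Q=(p_N^2-p_1^2)/4$, and let $\mathcal A$ be the Hamiltonian part of the generator. Then $\mathcal L_\eta Q=j-R$ and $\mathcal L_\eta j=\mathcal Aj-\gamma j$. Setting $\Psi=(\gamma j-\bar kQ)/(\bar k+\gamma^2)$, we find that
$$\phi_*:=j+\mathcal L_\eta\Psi=\frac{\gamma\mathcal Aj+\bar kR}{\bar k+\gamma^2}$$
is even, while $j$ is odd. Since $\|v'(r_1)\|_\eta^2=\bar k$, formula (3) gives
$$\sigma_\eta^2(\phi_*)+\sigma_\eta^2(j)=\sigma_\eta^2(\mathcal L_\eta\Psi)=\frac{\gamma\bar k}{\bar k+\gamma^2}=2G_*.$$
Hence $\sigma_\eta^2(\phi_*)=2(G_*-G_N)$. Finally, $\phi_\eta-\phi_*=\mathcal L_\eta(\Phi_0-Q-\Psi)$, and
$$\partial_{p_1}(\Phi_0-Q-\Psi)=\frac{p_1-\gamma r_1}{2(1+\gamma^2)}-\frac{\bar kp_1-\gamma v'(r_1)}{2(\bar k+\gamma^2)}$$
has norm $O(\eta)$. The same holds for $\partial_{p_N}$, and (3) concludes the proof. ∎

The argument extends the relation between boundary and bulk fluxes in [19, Appendix B.2]. It reduces the second-order expansion of $G_N$ to the leading order of $\sigma_\eta(F)$, which the next result controls.

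**Theorem 2.** *Suppose that Assumption 1 holds, that $N$ is large enough and that $\eta N^{5+D/2}\le1$. Then*
$$|\sigma_\eta(F)-\sigma_0(F)|\le C/N.\tag{6}$$
*Consequently, for fixed $w$ and $N\to\infty$ in this range,*
$$\sigma_\eta^2(\phi_\eta)=\big(G_0^2\Lambda(w)+o(1)\big)\eta^2N,\qquad\frac1{G_N}=\frac1{G_*}+\Big(\frac{\Lambda(w)}{2T^2}+o(1)\Big)\eta^2N.\tag{7}$$

The proof is in Appendix B. It uses no lower bound on the spectral gap of the anharmonic chain.

**Remark.** In [19], the stiffness and rest length of the reference chain are fitted to $v$, which shifts them by $O(\eta)$. By (3), this changes $\sigma_\eta(\phi_\eta)$ by $O(\eta)$, uniformly in $N$. Proposition 1 and (7) therefore also hold for the fitted control variate.

## 3 Fermi–Pasta–Ulam chains

We consider two potentials at equilibrium, for which the control variate behaves differently.

### 3.1 Quartic potential

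Let $w(r)=r^4/4$. Then $\Lambda(w)=\frac32\lambda_4$, and Appendix C shows that $\Lambda(w)=2\rho T^4$, with $\rho$ as in (2). Theorem 2 with $D=4$ gives (1). In the same regime,
$$\frac{\sigma_\eta^2(\phi_\eta)}{\sigma_\eta^2(j)}\sim\frac{\rho\,\eta^2T^2N}{2/\gamma+2\gamma}.$$
The ratio of the variances with and without control variate is thus the ratio of the bulk resistance to the contact resistance. In particular, doubling the length halves the gain.

### 3.2 Asymmetric potential

The simulations of [19] use $v(r)=r^2/2+br^3/3+b^2r^4/12$. This corresponds to $\eta=b$ and $w=r^3/3+\eta r^4/12$, and Assumption 1 holds with $c_0=1/4$. Applying Theorem 1 to each monomial gives $\sigma_0(F)\le C(1+b\sqrt N)$. By (6) and Proposition 1,
$$\sigma_\eta^2(\phi_\eta)\le Cb^2,\qquad0\le G_*-G_N\le Cb^2,$$
with $C$ independent of the length, for large $N\le b^{-1/7}$.

**Limitations.** The exponent $1/7$ is not optimized. Kinetic theory suggests that (1) remains true for $N\ll\eta^{-2}$, which our method does not reach. Out of equilibrium, we identify the prefactor but do not prove the analogue of (6).

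## Appendix A. Proof of Theorem 1

In this appendix $\eta=0$ and $N$ is large. Constants may depend on $w$ and $d$, but not on $N$.

### A.1 Reduction to bulk terms

Let $M=2N-1$ and $x=(p_1,r_1,p_2,\dots,p_N)\in\mathbb R^M$, so that $x_{2n}=r_n$. The drift is $Bx$, where
$$(Bx)_i=x_{i+1}-x_{i-1},\qquad x_0:=\gamma x_1,\quad x_{2N}:=-\gamma x_M.$$
For $\psi\in\mathbb C^M$ and $\omega\in\mathbb R$,
$$\operatorname{Re}\langle\psi,(i\omega-B)\psi\rangle=\gamma(|\psi_1|^2+|\psi_M|^2).\tag{8}$$

The stationary process is centered and Gaussian, with a tridiagonal covariance matrix. The diagonal entries equal $T$, except for the first and last, which are $T\pm\gamma G_0(T_L-T_R)$. The adjacent entries equal $-G_0(T_L-T_R)$. This is checked by substitution in the Lyapunov equation, as in [19, Appendix B.4]. In particular, the $r_n$ are independent with variance $T$.

We work in the frequency domain, as in [4]. The spectral density of the process is
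$$S(\omega)=2\gamma\big(T_L\psi^L\psi^{L*}+T_R\psi^R\psi^{R*}\big),\qquad\psi^L=(i\omega-B)^{-1}e_1,\quad\psi^R=(i\omega-B)^{-1}e_M.$$
Wick polynomials of different degrees are uncorrelated at all times. A Wick polynomial of degree $d\ge1$ with symmetric kernel $f$ has asymptotic variance
$$d!\int_{\mathbb R^d}2\pi\,\delta\Big(\sum_i\omega_i\Big)\big\langle f,S(\omega_1)\otimes\dots\otimes S(\omega_d)f\big\rangle\prod_i\frac{d\omega_i}{2\pi}.\tag{9}$$
By convexity, using an unsymmetrized kernel can only increase the contribution of a permutation-invariant set of frequencies.

Call *boundary term* a fixed polynomial in the first four and last four coordinates. Such terms have bounded asymptotic variance. Indeed, (8) shows that the first and last entries of $\psi^L$ and $\psi^R$ are bounded by $1/\gamma$. For $|\omega|\le3+\gamma$, the three-term recurrence then bounds the first and last four entries. For larger $|\omega|$, the resolvent has norm at most $1$. The relevant spectral densities are thus bounded and have bounded integrals, and (9) applies.

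Expanding $w'$ in Wick powers gives, up to boundary terms,
$$F=\sum_{d\ge1}\frac{w_d}{(d-1)!}F_d,\qquad F_d=\sum_{n=2}^{N-2}:\!(r_{n+1}-r_{n-1})\,r_n^{d-1}\!:.$$
The sums $F_1$ and $F_2$ telescope to boundary terms. For $F_3$, consider
$$Y=\sum_{n=1}^{N-1}r_n^2(p_n+p_{n+1})+\frac23\sum_{n=1}^Np_n^3.$$
A direct computation shows that $\mathcal L_0Y-F_3$ is a boundary term, and $\sigma_0(\mathcal L_0Y)$ is bounded by (3). This cancellation reflects the known tangency of the cubic chain to the Toda lattice [2].

It remains to prove that $0<\lambda_d<\infty$ and that
$$\frac{\sigma_0^2(F_d)}N\longrightarrow\frac{d!}{d^2}\,\lambda_d\qquad(d\ge4).\tag{10}$$

### A.2 Inner and outer frequencies

Let $y_n=\psi^R_{2n}$ for $1\le n\le N-1$. Reflection symmetry gives $\psi^L_{2n}=-y_{N-n}$. Solving the recurrence with $z-1/z=i\omega$ yields
$$y_n=\frac{z^{2n}+\zeta z^{-2n}}{(1+\gamma/z)\,z^{2N}\,(1-\zeta^2z^{-4N})},\qquad\zeta=\frac{\gamma z-1}{1+\gamma/z}.\tag{11}$$
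A frequency is called *inner* if $\omega=2\sin\theta$ with $\theta\in I_N=\{|\theta|\le\frac\pi2-\frac1{2N}\}$, and *outer* otherwise.

For an inner frequency, put $z=e^{i\theta}$, $c=\cos\theta$, $q=\zeta z^{-2N}$ and
$$P_N(\theta)=\frac{1-|q|^2}{|1-q^2|^2}.$$
We extend $P_N$ by zero outside $I_N$. Since $1-|q|^2=4\gamma c/(1+\gamma^2+2\gamma c)$, we have $P_N\le C/c$. With $\hat n=2n-N$, formula (11) gives
$$S_{2n,2n'}(\omega)\,d\omega=\sum_{\epsilon,\epsilon'=\pm1}H_{\epsilon\epsilon'}(\theta)\,e^{i(\epsilon\hat n-\epsilon'\hat n')\theta}\,d\theta,\qquad H=P_N\begin{pmatrix}T_R+T_L|q|^2&T_R\bar q+T_Lq\\T_Rq+T_L\bar q&T_L+T_R|q|^2\end{pmatrix},\tag{12}$$
where the first row and column correspond to the sign $+$.

**Lemma 1.** *For every interval $J$, $\int_JP_N\,d\theta\le C(|J|+1/N)$.*

*Proof.* It suffices to consider $J\subset I_N$ of length at most $1/N$, located near $\pm\pi/2$, since $P_N$ is bounded elsewhere. On $J$, the function $c$ is comparable to a constant $\bar c$, and $|q|\ge1/2$. The phase $\varphi=\arg q$ satisfies $N\le|\varphi'|\le3N$. As $|1-q^2|^2=(1-|q|^2)^2+4|q|^2\sin^2\varphi$,
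$$\int_JP_N\,d\theta\le\frac CN\int_0^{2\pi}\frac{\bar c\,d\varphi}{\bar c^2+\sin^2\varphi}\le\frac CN.\qquad∎$$

**Lemma 2.** *The frequencies $(\omega_1,\dots,\omega_d)$ with at least one outer component contribute $O(\log N)$ to $\sigma_0^2(F_d)$.*

*Proof.* By conjugation, consider $\omega>0$. An outer frequency has the form $2\cosh\alpha$, with $\alpha>0$ or $\alpha\in i(0,\frac1{2N})$, apart from $\omega=2$. Taking $z=ie^\alpha$ in (11) gives
$$y_n=(-1)^{N-n}\frac{h_{2n}-i\gamma h_{2n-1}}{h_{2N}-\gamma^2h_{2N-2}-2i\gamma},\qquad h_k=\frac{\sinh k\alpha}{\sinh M\alpha}\in\mathbb R.$$
The denominator has modulus at least $2\gamma$. The sequence $h_0,\dots,h_M$ increases from $0$ to $1$, and $h_k\le e^{-(M-k)\alpha}$ for real $\alpha$. Writing $(\mathsf dy)_n=y_{n+1}-y_{n-1}$ for $2\le n\le N-2$, we obtain
$$\sup_{\rm outer}|\mathsf dy|_{\ell^1}\le C,\qquad\int_{\rm outer}|y|_{\ell^1}^2\,d\omega\le C+C\int_0^\infty\min(N^2,\sinh^{-2}\alpha)\sinh\alpha\,d\alpha\le C\log N.$$
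For inner frequencies, (11) gives $|\mathsf dy|_{\ell^\infty}\le C|\sin2\theta|/c\le C$ and $|y|_{\ell^\infty}^2d\omega\le CP_N\,d\theta$. Together with Lemma 1 and the bound on $h_k$, this shows that $\int_{\mathbb R}|y|^2_{\ell^\infty}d\omega\le C$.

With the unsymmetrized kernel, the integrand of (9) is a finite sum of terms $|\sum_n(\mathsf dy^{(1)})_ny_n^{(2)}\cdots y_n^{(d)}|^2$, where $y^{(i)}$ is $y(\omega_i)$ or its reflection. We use the Dirac mass to eliminate $\omega_1$. We then bound one outer factor in $\ell^1$ and all other factors in $\ell^\infty$. The estimates above give the result. ∎

For inner frequencies, introduce
$$\Omega=\sum_i\sin\theta_i,\qquad s_\epsilon=\sum_i\epsilon_i\theta_i,\qquad m_\epsilon=\sum_i\epsilon_i\sin2\theta_i\qquad(\epsilon\in\{\pm1\}^d),$$
and $\mathcal D_N(s)=\sin((N-3)s)/\sin s$. Let $\Sigma$ be the hypersurface $\{\Omega=0\}$ of $(-\frac\pi2,\frac\pi2)^d$, with measure $d\Sigma=\delta(\Omega)\,d\theta$. The symmetrized kernel of $F_d$, evaluated on the waves $e^{i\epsilon_i\hat n\theta_i}$, equals $\frac{2i}dm_\epsilon\mathcal D_N(s_\epsilon)$. By (9), (12) and Lemma 2,
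$$\frac{\sigma_0^2(F_d)}N=\frac{4\pi\,d!}{d^2(2\pi)^d}\sum_{\epsilon,\epsilon'}\frac1N\int_\Sigma m_\epsilon m_{\epsilon'}\,\mathcal D_N(s_\epsilon)\mathcal D_N(s_{\epsilon'})\prod_iH_{\epsilon_i\epsilon'_i}(\theta_i)\,d\Sigma+o(1).\tag{13}$$

### A.3 Degenerate collisions

Write $c_i=\cos\theta_i$. Let $\Sigma^\circ$ be the open subset of $\Sigma$ where the $c_i$ are not all equal. Each $s_\epsilon$ is a submersion on $\Sigma^\circ$. The absolute values of the integrands in (13) are dominated by a constant times the sum over $\epsilon$ of the measures
$$\mu_N^\epsilon=m_\epsilon^2\,K_N(s_\epsilon)\prod_iP_N(\theta_i)\,d\Sigma,\qquad K_N(s)=\frac N{1+N^2\operatorname{dist}(s,\pi\mathbb Z)^2}.$$

**Lemma 3.** *The masses of the $\mu_N^\epsilon$ are bounded. For every $\tau>0$, there is a compact set $\mathcal C\subset\Sigma^\circ$ such that $\limsup_N\mu_N^\epsilon(\Sigma\setminus\mathcal C)\le\tau$.*

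*Proof.* Split $\Sigma$ into finitely many regions. After relabeling, in each region $c_1$ is the largest of the $c_i$, and $i=2$ maximizes $|\epsilon_ic_i-\epsilon_1c_1|$. Since $\Omega=0$,
$$|m_\epsilon|=2\Big|\sum_i(\epsilon_ic_i-\epsilon_1c_1)\sin\theta_i\Big|\le2d\,|\epsilon_2c_2-\epsilon_1c_1|.$$
Fix $\theta_3,\dots,\theta_d$ with $b=\sum_{i\ge3}\sin\theta_i\ne0$, which excludes only a null set. Use $\Omega=0$ to express $\theta_1$ and $s=s_\epsilon$ as functions of $\theta_2$. Then
$$d\Sigma=\frac{d\theta_2\cdots d\theta_d}{c_1},\qquad s'=\epsilon_2-\epsilon_1\frac{c_2}{c_1},\qquad|m_\epsilon|\le2d\,c_1|s'|.$$
The ratio $c_2/c_1$ is monotone in $\theta_2$. Indeed, its logarithmic derivative is $-c_2(\sin\theta_1/c_1^2+\sin\theta_2/c_2^2)$, which has the sign of $b$ because $u\mapsto u/(1-u^2)$ is odd and increasing. The condition $c_2\le c_1$ therefore defines an interval $J$, on which $s$ and $|s'|\le2$ are monotone.

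Since $P_N(\theta_1)\le C/c_1$, the integral over $\theta_2$ is at most
$$C\int_J|s'|\,K_N(s)\,P_N(\theta_2)\,d\theta_2.\tag{14}$$
Cut $J$ into cells of length $1/N$, ordered by increasing $|s'|$, with the last cell possibly shorter. On each cell except the last two, the supremum of $|s'|K_N(s)$ is at most $C$ times its infimum on the next cell. By Lemma 1, the last two cells contribute $O(1)$, and (14) is at most $C+C\int_J|s'|K_N(s)\,d\theta_2\le C$. Integrating over the other variables proves that the masses are bounded.

Call a pair of indices *$\delta$-regular* if $c_i,c_k\ge\delta$ and $|c_i-c_k|\ge\delta$. The bound on (14) is uniform in $\theta_3,\theta_4$, and these two variables exist because $d\ge4$. By Lemma 1, the set where no pair is $\delta$-regular thus has limiting mass at most $\tau/2$, for $\delta$ small.

If a pair is $\delta$-regular, relabel it as $(1,2)$ and use the same coordinates. Now $P_N(\theta_1)$, $P_N(\theta_2)$ and $1/c_1$ are bounded by $C/\delta$, and $|s'|\ge\delta$ on at most two intervals. The integral over $\theta_2$ is hence bounded by a constant $C_\delta$. By Lemma 1, the part where some $c_k$ is less than $\delta'<\delta$ has mass at most $C_\delta(\delta'+1/N)$. We choose $\delta'$ small, and let $\mathcal C$ be the set where some pair is $\delta$-regular and all $c_k\ge\delta'$. ∎

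### A.4 Passage to the limit

Let $\mathcal M_\epsilon=\{s_\epsilon\in\pi\mathbb Z\}\cap\Sigma^\circ$. This is a real analytic manifold of dimension $d-2$, carrying the measure $\nu_\epsilon=\sum_k\delta(s_\epsilon-k\pi)\,d\Sigma$. The measures $N^{-1}\mathcal D_N(s_\epsilon)^2d\Sigma$ converge vaguely on $\Sigma^\circ$ to $\pi\nu_\epsilon$.

**Lemma 4.** *If $\ell\in\mathbb R^d$ is not proportional to $\epsilon$, the image of $m_\epsilon^2\nu_\epsilon$ under $\theta\mapsto\ell\cdot\theta$ is absolutely continuous.*

*Proof.* By analyticity, it suffices to show that $m_\epsilon$ vanishes on any connected component of $\mathcal M_\epsilon$ where $\ell\cdot\theta$ is constant. On such a component, $\ell$ is a linear combination of $\epsilon$ and $(c_i)_i$, with a nonzero coefficient on the latter. Hence
$$\epsilon_ic_i=\alpha+\beta\,\epsilon_i\ell_i\qquad(1\le i\le d)$$
for analytic functions $\alpha,\beta$. The map $\theta\mapsto(\alpha,\beta)$ has finite fibers. This forces $d=4$, and $(\alpha,\beta)$ are coordinates on some open subset.

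Differentiating in $\alpha$ gives $-\epsilon_i\sin\theta_i\,\partial_\alpha\theta_i=1$. Since $s_\epsilon$ is constant, $\sum_i1/\sin\theta_i=0$. Together with $\Omega=0$, this shows that the four numbers $\sin\theta_i$ are the roots of an even polynomial.

After relabeling, the component therefore contains an open piece of the plane $\theta_2=-\theta_1$, $\theta_4=-\theta_3$. Constancy of $s_\epsilon$ there implies $\epsilon_1=\epsilon_2$ and $\epsilon_3=\epsilon_4$. Thus $m_\epsilon=0$ on this piece, and hence on the component. ∎

By Lemma 3, we may insert in (13) a smooth cutoff $0\le\chi\le1$, compactly supported in $\Sigma^\circ$, and let $\chi$ increase to $1$ after taking $N\to\infty$. The matrices $H(\theta_i)$ are uniformly bounded on the support of $\chi$.

**Terms with $\epsilon'\ne\pm\epsilon$.** Let $E_\delta=\{\operatorname{dist}(s_{\epsilon'},\pi\mathbb Z)\le\delta\}$. Outside $E_\delta$, the factor $\mathcal D_N(s_{\epsilon'})$ is bounded, and the contribution is $O(N^{-1/2})$. By the Cauchy–Schwarz inequality, the upper limit of the contribution of $E_\delta$ is at most $C(\int_{E_\delta}\chi m_\epsilon^2\,d\nu_\epsilon)^{1/2}$. This tends to zero with $\delta$, by Lemma 4 with $\ell=\epsilon'$.

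**Terms with $\epsilon'=\pm\epsilon$.** The integrand contains $\pm m_\epsilon^2\mathcal D_N(s_\epsilon)^2$. Expanding (12) in powers of $q$ and $\bar q$ gives
$$\prod_iH_{\epsilon_i\epsilon_i'}(\theta_i)=\sum_{\ell\in\mathbb Z^d}a_\ell(\theta)\,e^{2iN\ell\cdot\theta}.$$
The $a_\ell$ are smooth, independent of $N$, and uniformly summable on the support of $\chi$. For $\epsilon'=-\epsilon$, only vectors $\ell$ with odd entries occur. For $\epsilon'=\epsilon$, the constant term is $a_0=\prod_i[T-2G_0(T_L-T_R)\epsilon_ic_i]$.

Using a partition of unity, take local coordinates $(s,t)$ on $\Sigma^\circ$ with $s=s_\epsilon$, and substitute $s=k\pi+u/N$. By dominated convergence, the term of index $\ell$ is, up to $o(1)$, a finite sum of integrals
$$\int_{\mathbb R}\frac{\sin^2u}{u^2}\int_{\mathcal M_\epsilon}\widetilde\chi\,a_\ell\,m_\epsilon^2\;e^{2iN\ell\cdot\theta}\,e^{2iu\,\ell\cdot\partial_s\theta}\,d\nu_\epsilon\,du,$$
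where $\widetilde\chi$ is a piece of $\chi$. There are three cases.

- If $\ell$ is not proportional to $\epsilon$, the inner integral tends to zero by Lemma 4 and the Riemann–Lebesgue lemma.
- If $\ell=l\epsilon$ with $l\in\mathbb Z\setminus\{0\}$, then $\ell\cdot\partial_s\theta=l$. The integral over $u$ is $\pi(1-|l|)_+=0$.
- If $\ell=0$, the pieces add up to $\pi\int\chi\,a_0\,m_\epsilon^2\,d\nu_\epsilon$.

We now let $\chi$ increase to $1$. The limit is finite by Lemma 3. Set $\vartheta_i=\theta_i$ if $\epsilon_i=1$, and $\vartheta_i=\pi-\theta_i$ otherwise. The sum over $\epsilon$ becomes the integral in (5), since the omitted points, where some $\cos\vartheta_i$ vanishes or all $|\cos\vartheta_i|$ agree, form a set of dimension at most $d-3$. This proves (10).

Finally, $\vartheta=(-\frac\pi4,-\frac\pi4,\frac{3\pi}4,\frac{3\pi}4,0,\dots,0)$ is a regular point of the constraints at which $\sum_i\sin2\vartheta_i=-4$. Hence $\lambda_d>0$, and Theorem 1 follows. ∎

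## Appendix B. Proof of Theorem 2

We take $T=1$ by scaling, and $v(0)=0$. We keep the coordinates $x$ of Appendix A and write $\nabla=(\partial_1,\partial_M)$, so that (3) reads $\sigma_\eta(\mathcal L_\eta g)=\sqrt{2\gamma}\,\|\nabla g\|_\eta$. The plan is to solve the Poisson equation perturbatively up to an order proportional to $N$, and to control the remainder by a rough bound that is uniform in $\eta$.

### B.1 Estimates for the harmonic chain

**Lemma 5.** *Let $f$ be a polynomial of degree at most $l$, with $l\ge1$, and suppose that $\eta N\le1$.*

*(a) The centered solution of $-\mathcal L_0g=f-\mathbb E_0f$ is a polynomial of degree at most $l$. It satisfies $\|g\|_0\le CN^3\|f\|_0$ and $\|\nabla g\|_0\le CN^{3/2}\|f\|_0$.*

*(b) $\|\widetilde{\mathcal L}f\|_0\le CNl^{D/2}\|f\|_0$.*

*(c) $\big|\|f\|_\eta-\|f\|_0\big|\le C^l\eta N\|f\|_0$.*

*Proof.* (a) The scale $N^3$ is known for harmonic chains [13, 1]. We give a short proof for free ends.

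Let $(i\omega-B)\psi=u$. By (8), $\gamma|\psi_1|^2\le|u||\psi|$. If $|\omega|\le2$, solutions of the homogeneous recurrence grow at most linearly, so $|\psi_i|\le CN(|\psi_1|+\sqrt N|u|)$ for all $i$. It follows that $|\psi|\le CN^3|u|$. If $|\omega|>2$, take the imaginary part of $\langle\psi,u\rangle$. The antisymmetric part of $B$ has eigenvalues $2i\cos(k\pi/2N)$, $1\le k\le M$, whence $|\psi|\le CN^2|u|$.

Thus $\mathcal R:=\sup_\omega\|(i\omega-B)^{-1}\|\le CN^3$. The forcing $e^{tB}x$ on $[0,\tau]$ produces the response $te^{tB}x$. Since $e^{tB}$ is a contraction, Plancherel's theorem gives $\|e^{\tau B}\|\le\sqrt3\,\mathcal R/\tau$. Taking $\tau=4\mathcal R$ yields $\int_0^\infty\|e^{tB}\|\,dt\le8\mathcal R$.

On Wick polynomials of degree $k\ge1$, the semigroup $e^{t\mathcal L_0}$ acts as the $k$-th tensor power of $e^{tB^\top}$. This bounds $\|g\|_0$. The gradient bound follows from $\gamma\|\nabla g\|_0^2=\mathbb E_0[fg]$.

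(b) On polynomials of degree at most $l$, the operators $x_i$ and $\partial_i$ have norm at most $2\sqrt{l+1}$. The operator $\widetilde{\mathcal L}$ is a combination of $O(N)$ products of at most $D$ of them.

(c) Assumption 1 gives $|e^{-\eta w}-1|\le\eta|w|e^{(1-c_0)r^2/2}$. For $p=1+c_0$, the density of one bond with respect to the Gaussian measure is thus $1+O(\eta)$ in $L^p$. By independence,
$$\|d\pi_\eta/d\pi_0-1\|_{L^p(\pi_0)}\le(1+C\eta)^N-1\le C\eta N.$$
We conclude by Hölder's inequality and the hypercontractive bound $\|f\|_{L^s(\pi_0)}\le(s-1)^{l/2}\|f\|_0$, valid for $s\ge2$ [6, Chapter 5]. ∎

### B.2 A rough bound for the anharmonic chain

**Lemma 6.** *There is an integer $C_1$ such that every polynomial $f$ of degree at most $l$, with $l\ge1$, satisfies*
$$\sigma_\eta(f)\le C^l(N+l)^{C_1N}\|f\|_0.$$

*Proof.* Let $U_i(x)=x^2/2$ for odd $i$ and $U_i=v$ for even $i$. The adjoint of $\partial_i$ in $L^2(\pi_\eta)$ is $\partial_i^*=U_i'(x_i)-\partial_i$. Then $\mathcal L_\eta=\mathcal A_1+\mathcal S$, where
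$$\mathcal A_i=\sum_{k=i}^{M-1}(\partial_{k+1}^*\partial_k-\partial_k^*\partial_{k+1}),\qquad\mathcal S=-\gamma(\partial_1^*\partial_1+\partial_M^*\partial_M).$$

*Step 1: two variance bounds.* We use the classical forward–backward martingale argument [7]. By time reversal, (3) also holds for $\mathcal L_\eta^*=-\mathcal A_1+\mathcal S$. Therefore $\sigma_\eta(\mathcal A_1g)$ and $\sigma_\eta(\mathcal Sg)$ are both at most $\sqrt{2\gamma}\|\nabla g\|_\eta$.

If $h$ is polynomial in $x_1$ and $x_M$, a finite Hermite expansion solves $-\mathcal Su=\partial_1^*h$. Pairing with $u$ gives $\gamma\|\nabla u\|_\eta\le\|h\|_\eta$. Hence
$$\sigma_\eta(\mathcal A_1g+\partial_1^*h)\le C\big(\|\nabla g\|_\eta+\|h\|_\eta\big).\tag{15}$$

*Step 2: a decomposition of $f$.* We remove the variables one at a time with the Stein operators
$$\mathcal K_i\varphi(x)=e^{U_i(x)}\int_x^\infty(\varphi-\mathbb E_\eta\varphi)\,e^{-U_i},\qquad\partial_i^*\mathcal K_i\varphi=\varphi-\mathbb E_\eta\varphi,$$
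which act on the variable $x_i$ alone. Let $f_i=\mathbb E_\eta[f\mid x_i,\dots,x_M]$, $\xi_i=x_i-\mathbb E_\eta x_i$ and $\tau_i=\mathcal K_ix_i$. Starting from $g_M=0$ and $h_M=\mathcal K_Mf_M$, define
$$g_i=g_{i+1}+\xi_ih_{i+1},\qquad h_i=\mathcal K_if_i-\tau_i\mathcal A_{i+1}h_{i+1}+\partial_{i+1}g_i.\tag{16}$$
These functions depend only on $x_i,\dots,x_M$, and
$$\mathcal A_ig_i=\mathcal A_{i+1}g_{i+1}+\partial_{i+1}^*h_{i+1}+\partial_i^*\big(\tau_i\mathcal A_{i+1}h_{i+1}-\partial_{i+1}g_i\big).$$
Since $\partial_i^*\mathcal K_if_i=f_i-f_{i+1}$, downward induction gives $f_i-\mathbb E_\eta f=\mathcal A_ig_i+\partial_i^*h_i$. The operators $\mathcal K_1$ and $\mathcal K_M$ preserve polynomials, so (15) applies to $g_1$ and $h_1$.

*Step 3: size of the terms.* For each coordinate, put $\kappa_0=1$ and $\kappa_b=\mathcal K_i(x^b)$ for $b\ge1$. We have $U_i(x+y)-U_i(x)\ge c_0y^2/2$ whenever $x$ and $y$ have the same sign. Integrating from $x$ away from the origin gives $|\kappa_b(x)|\le C^b(|x|^b+\sqrt{b!})$. The marginal densities are bounded by $Ce^{-c_0x^2/2}$, so for some constant $L\ge1$,
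$$\|x^a\kappa_b\|_\eta\le L^{a+b}\sqrt{(a+b)!}\qquad(a,b\ge0).$$

Assign to the product $\prod_ix_i^{a_i}\kappa_{b_i}(x_i)$ the degree $\sum_i(a_i+b_i)$ and the weight $\prod_iL^{a_i+b_i}\sqrt{(a_i+b_i)!}$. The *size* of a linear combination of such products is the sum of the weights multiplied by the absolute values of the coefficients. It dominates $\|\cdot\|_\eta$.

On polynomials, conditional expectations and the $\mathcal K_i$ increase neither degree nor size. Moreover,
$$\kappa_b'=U_i'\kappa_b-x^b+\mathbb E_\eta[x^b]\qquad(b\ge1).$$
In degree at most $l'$, a differentiation or a multiplication by $U_i'$ thus raises the degree by at most $D-1$ and multiplies the size by at most $C(l'+1)^D$. Multiplying a function of $x_{i+1},\dots,x_M$ by $\xi_i$ or $\tau_i$ costs one degree and a factor $2L$.

All degrees in (16) are therefore at most $l+2DM$. Each of the $M$ steps multiplies the total size of $(f,g_i,h_i)$ by at most $(N+l)^C$. Consequently,
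$$\|\nabla g_1\|_\eta+\|h_1\|_\eta\le(N+l)^{CN}\operatorname{size}(f).$$

Finally, the explicit coefficients of the normalized Hermite polynomial of degree $n$ show that its size is at most $\sum_k\binom n{2k}L^{n-2k}\le(1+L)^n$. There are at most $2^{M+l}$ Hermite products of degree at most $l$. Hence $\operatorname{size}(f)\le C^{N+l}\|f\|_0$, and (15) concludes the proof. ∎

### B.3 Conclusion

Set $F^{(0)}=F$. Define recursively $u_k$ and $F^{(k+1)}$ by
$$-\mathcal L_0u_k=F^{(k)}-\mathbb E_0F^{(k)},\qquad\mathbb E_0u_k=0,\qquad F^{(k+1)}=\widetilde{\mathcal L}u_k.$$
Then $\deg F^{(k)}\le D(k+1)$ and, for any $K\ge1$,
$$F=-\mathcal L_\eta\sum_{k<K}\eta^ku_k+\eta^KF^{(K)}+\text{constant}.\tag{17}$$
We choose $K=(C_1+1)N$.

The summands of $F$ are centered under $\pi_0$ and have finite-range dependence, so $\|F\|_0\le C\sqrt N$. Lemma 5 gives $\|F^{(k+1)}\|_0\le CN^4(k+1)^{D/2}\|F^{(k)}\|_0$. Since $\eta\le N^{-5-D/2}$ and $D\ge4$,
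$$\eta^k\|F^{(k)}\|_0\le CN^{-5/2}(C/N)^{k-1}\qquad(1\le k\le K).$$
Parts (a) and (c) of Lemma 5 then give, for large $N$,
$$\sum_{k=1}^{K-1}\eta^k\|\nabla u_k\|_\eta\le\frac CN,\qquad\big|\|\nabla u_0\|_\eta-\|\nabla u_0\|_0\big|\le C\eta N^3\le\frac CN.$$
By Lemma 6, the remainder satisfies
$$\eta^K\sigma_\eta(F^{(K)})\le(C/N)^{K-1}(CN)^{C_1N}\le(C'/N)^{N-1}.$$
Since $\sigma_0(F)=\sqrt{2\gamma}\|\nabla u_0\|_0$, formulas (3) and (17) prove (6).

The first part of (7) follows from (4), (6) and Theorem 1. Proposition 1 then gives
$$G_*-G_N=\Big(\frac{G_0^2\Lambda(w)}{2T^2}+o(1)\Big)\eta^2N.$$
Both $G_*$ and $G_N$ tend to $G_0$, so dividing by $G_*G_N$ gives the second part. ∎

## Appendix C. Computation of the constant (2)

We evaluate (5) with $d=4$ and $\Theta\equiv T$. On the branch $\sum_i\vartheta_i\in2\pi\mathbb Z$, let $a_1,a_2,a_3$ be the half sums of pairs among $\vartheta_1,\vartheta_2,\vartheta_3$. Then $\sum_i\sin\vartheta_i=4\prod_k\sin a_k$ and $\sum_i\sin2\vartheta_i=4\prod_k\sin2a_k$. This branch does not contribute, since the second sum vanishes with the first. Only umklapp collisions remain, as in [17, 12].

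The branch $\sum_i\vartheta_i\in\pi+2\pi\mathbb Z$ is parametrized by $\vartheta_{1,2}=u\pm a$ and $\vartheta_{3,4}=\frac\pi2-u\pm b$, with $(u,a,b)\in\mathbb T^3$. This parametrization preserves normalized Haar measure. With $U=\cos^2a$, $V=\cos^2b$ and $Z=U+V$,
$$\sum_i\sin\vartheta_i=2(\sin u\cos a+\cos u\cos b),\qquad\sum_i\sin2\vartheta_i=4(Z-1)\sin2u.$$
The first expression has two zeros in $u$. At each of them, its derivative has modulus $2\sqrt Z$, and $\sin^22u=4UV/Z^2$. Writing $\mathbb E$ for the average over $(a,b)$, we obtain
$$\Lambda(w)=\tfrac32\lambda_4=96\,T^4\,\mathbb E\big[UV(Z-1)^2Z^{-5/2}\big].\tag{18}$$

Let $\mu_\alpha=\mathbb E[Z^\alpha]$ and $e_\alpha=\mathbb E[UVZ^\alpha]$. Apply the integration by parts formula $\mathbb E[U(1-U)\partial_Uf+(\frac12-U)f]=0$ to $f=Z^{\alpha+1}$ and to $f=(U-V)Z^\alpha$, and symmetrize in $U,V$. For $\alpha\ge-3/2$, the singularity at $Z=0$ produces no boundary term, and
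$$2(\alpha+1)e_\alpha=(\alpha+2)(\mu_{\alpha+2}-\mu_{\alpha+1}),$$
$$(\alpha+1)\mu_{\alpha+1}-(\alpha+2)\mu_{\alpha+2}+(4\alpha+6)e_\alpha=4\alpha e_{\alpha-1}.$$
The choices $\alpha=-3/2$ and $\alpha=-1/2$ yield
$$e_{-5/2}=\frac{\mu_{-1/2}+\mu_{1/2}}{12},\qquad e_{-3/2}=\frac{\mu_{-1/2}-\mu_{1/2}}2,\qquad e_{-1/2}=\frac{2\mu_{1/2}-\mu_{-1/2}}3.$$
Thus (18) equals $2\rho T^4$, with $\rho=42(2\mu_{1/2}-\mu_{-1/2})-18\mu_{-1/2}$.

Since $Z=1+\cos(a+b)\cos(a-b)$, the binomial series gives $\mu_\alpha={}_3F_2(-\frac\alpha2,\frac{1-\alpha}2,\frac12;1,1;1)$. Comparing coefficients,
$$\mu_{-1/2}={}_3F_2\big(\tfrac14,\tfrac34,\tfrac12;1,1;1\big),\qquad2\mu_{1/2}-\mu_{-1/2}={}_3F_2\big(-\tfrac14,\tfrac54,\tfrac12;1,1;1\big).$$
Both series are evaluated by the following case of Whipple's sum [16, Eq. 16.4.7], at $t=\pm\frac14$:
$${}_3F_2\big(t,1-t,\tfrac12;1,1;1\big)=\frac{\pi}{\Gamma\big(\frac{1+t}2\big)^2\,\Gamma\big(1-\frac t2\big)^2}.$$
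This proves (2). For background on these sums, see [14].
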